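# Hierarchical Selection with Probability One through Composite Absolute Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Composite Absolute Penalties (CAP) use overlapping groups to encode a hierarchy among regressors. Zhao, Rocha and Yu showed that, once a variable is in the model, the penalty has zero derivative at the origin in the coefficient of its parent. The parent is then selected unless the derivative of the loss also vanishes. The standard result excluding this event requires continuous responses, a smooth loss, and a solution with fewer nonzero coefficients than observations.

For interaction and polynomial models of any order with continuous covariates, we prove that almost surely every solution respects the hierarchy. There is no condition on the sample size or on the number of selected terms, and no ridge term is added. The result covers smooth nonconvex losses and nonsmooth losses such as the quantile loss. For rational or infinite norm exponents it also covers logistic and Poisson regression with arbitrary discrete responses.

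For fixed designs the hierarchy can fail with positive probability. For finite exponents and smooth losses, we determine exactly which systems of groups prevent this on every design. Rooted trees do. For all other systems, an arbitrarily small random change of the group weights restores the hierarchy.

## 1 Introduction

An interaction is hard to interpret without its main effects, as is a fine-scale wavelet without the coarser ones above it. Zhao et al. (2006, 2009) proposed to obtain such hierarchical models from a convex program, by penalizing a sum of $L_\gamma$-norms over overlapping groups. Their hierarchical selection theorem (Theorem 2 of the 2006 report, Theorem 1 of the 2009 article) says that if every group containing variable 1 also contains variable 2, then the penalty $T$ satisfies
$$\partial T/\partial\beta_1=0\qquad\text{whenever }\beta_1=0,\ \beta_2\neq0 .$$
This is a statement about the penalty. To conclude that $\hat\beta_2\ne0$ implies $\hat\beta_1\ne0$, one must know that the derivative of the loss at the estimate has no atom at zero. The original argument assumes this. The assumption is delicate, because each selected part of the model constrains the residuals. In large models the residuals can be constant on an open set of responses.

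The closest earlier result is Theorem 2 of Jenatton et al. (2011). It concerns Euclidean group norms, responses with a density, and a twice continuously differentiable loss with positive second derivative and nonvanishing mixed derivative. If any $k$ columns of the design are linearly independent, then almost surely the zeros of every solution with at most $k-1$ nonzero coefficients form a union of groups. Solutions with $n$ or more nonzero coefficients are not covered, and the authors note that the theorem does not directly apply to classification. Bach (2009, Theorem 6) obtains the hierarchy when all kernel matrices are invertible. Bien et al. (2013, Property 2) obtain it for their hierarchical Lasso with squared error loss and an added ridge term. She et al. (2018) rely on the same implication for a family of interaction penalties.

This paper turns the statement about the penalty into statements about every estimate, however many variables it selects. Theorem 1 treats continuous covariates, with continuous or discrete responses. Theorem 2 treats arbitrary fixed designs with continuous responses, and contains the theorem of Jenatton et al. Theorem 3 keeps both the design and the responses fixed.

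Several ideas in the proofs are borrowed. Jenatton et al. (2011) perturb the responses in the optimality conditions. O-minimal geometry is used for generic statements in optimization by Bolte et al. (2011) and Drusvyatskiy et al. (2016), and for degrees of freedom by Vaiter et al. (2017). Our use of a polynomial whose gradient vanishes at the data points follows the idea of Terracini's lemma on secant varieties, and our last rank argument resembles the general position argument of Tibshirani (2013). For discrete responses we use the transcendence theorem of Ax (1971), which to our knowledge has not been applied to variable selection before.

Section 2 gives the definitions and a counterexample. Sections 3 and 4 treat continuous covariates and fixed designs, and Section 5 lists the limits of the results. Proofs are in the appendices.

## 2 CAP Penalties and Gaps in the Hierarchy

In this section we define the penalties, the losses and the event to be excluded.

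### 2.1 Definitions

Let $\mathcal G_1,\dots,\mathcal G_K\subset\{1,\dots,p\}$ be groups, which may overlap. We consider
$$T(\beta)=\sum_{k=1}^K w_kN_k(\beta)+P(\beta),\qquad N_k(\beta)=\Big(\sum_{a\in\mathcal G_k}\omega_{ka}|\beta_a|^{\gamma_k}\Big)^{1/\gamma_k},\tag{1}$$
where $w_k,\omega_{ka}>0$ and $1<\gamma_k<\infty$. The term $P$ is a polyhedral seminorm that is invariant under sign changes of the coordinates. It holds the groups with exponent $\infty$, and may also hold single-variable groups. We allow $K=0$ or $P=0$, and absorb the regularization parameter into $T$.

Variable $j$ is *penalized* if $T(e_j)>0$. The set of unpenalized variables is denoted by $\mathcal U$. The hierarchical penalty of Zhao et al. on a directed acyclic graph is, with weights added,
$$T(\beta)=\sum_m w_m\big\|(\beta_m,\beta_{\text{descendants of }m})\big\|_{\gamma_m},\qquad 1<\gamma_m\le\infty.\tag{2}$$

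We say that $\beta$ has a **gap** at a penalized variable $j$ if $\beta_j=0$ and $\partial T/\partial\beta_j$ exists and vanishes at $\beta$. The next lemma is the computation of Zhao et al. in this terminology.

**Lemma 1** *Let $T$ be a weighted sum of group norms with exponents in $(1,\infty]$, and let $j$ be penalized with $\beta_j=0$. Then $\beta$ has a gap at $j$ if and only if every group containing $j$ has a nonzero coefficient. Hence $\beta$ has no gap if and only if its zeros among the penalized variables form a union of groups.*

For the penalty (2), having no gap means that all ancestors of a selected variable are selected.

### 2.2 Loss functions

Let $X$ be an $n\times p$ design with columns $X_j$, and consider the objective $L(y,X\beta)+T(\beta)$. We call $\beta$ a *stationary point* if there is an $r\in\mathbb R^n$ with
$$r\in-\partial_\eta L(y,\eta)\big|_{\eta=X\beta},\qquad u:=X^\top r\in\partial T(\beta).\tag{3}$$
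We consider three classes of losses. For each of them, every local minimizer is stationary.

- **(L1)** $L=\sum_i\ell(y_i,\eta_i)$, where $\ell$ is $C^2$ on $\mathcal Y\times\mathbb R$ for an open interval $\mathcal Y$, and $\partial^2\ell/\partial y\,\partial\eta$ never vanishes. Convexity is not required.
- **(L2)** $L=\rho(y-\eta)$, where $\rho:\mathbb R^n\to\mathbb R$ is convex and semialgebraic. Examples are the squared error, absolute, quantile and Huber losses, and $\rho=\|\cdot\|_2$.
- **(L3)** The response $y$ is fixed, and $-\partial L/\partial\eta_i=R_i(e^{\eta_i})$, where $R_i$ is a real rational function with no poles and with negative derivative on $(0,\infty)$. With this class we require the $\gamma_k$ in (1) to be rational.

Class (L3) includes logistic regression, with $R_i(\zeta)=y_i-\zeta/(1+\zeta)$, and Poisson regression, with $R_i(\zeta)=y_i-\zeta$. It also includes the exponential loss of boosting, with $R_i(\zeta)=y_i\zeta^{-y_i}$ and $y_i=\pm1$.

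### 2.3 Gaps can have positive probability

Take $n=2$ and three covariates
$$X_1=(1,-1),\qquad X_2=(\tfrac32,-\tfrac32),\qquad X_3=(\tfrac34,\tfrac14),$$
together with their products $X_{12},X_{13},X_{23}$. Use the loss $\frac12\|y-X\beta\|_2^2$ and the penalty (2) with unit weights, each product being a child of its two factors. For $r=(1,1)$,
$$(u_1,u_2,u_3,u_{12},u_{13},u_{23})=(0,0,1,3,\tfrac12,\tfrac34).$$
This is a subgradient of $T$ at every $\beta$ whose only nonzero entries are $\beta_{12}=s>0$ and $\beta_3=t>0$. Such a $\beta$ is therefore a minimizer for $y=r+sX_{12}+tX_3$, and these responses fill an open set. So with positive probability under Gaussian noise, an interaction is selected with neither of its main effects.

## 3 Hierarchical Selection with Continuous Covariates

Let $Z$ be an $n\times d$ matrix of covariates with rows $z_i$. The features are distinct monomials, $X_{ij}=z_i^{\alpha(j)}$ with $\alpha(j)\in\{0,1,\dots\}^d$. The constant monomial, if present, is unpenalized. The design $X$ need not have a density when $Z$ does, and $p$ may be far larger than $nd$.

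Let $\mathcal M_l$ be the set of features involving covariate $l$. Call $l$ *covered* if $\mathcal M_l\subset\mathcal G_k$ for some $k$. We use the following condition, which places no restriction on $P$.

- **(C1)** Every feature in $\mathcal G_1\cup\dots\cup\mathcal G_K$ involves a covered covariate.

**Theorem 1** *Let $n$, $d$ and the monomials be arbitrary, and let $T$ in (1) satisfy (C1).*

1. *Under (L1) or (L2), for Lebesgue almost every $(Z,y)$, no stationary point has a gap.*
2. *Under (L3), for every $y$ and Lebesgue almost every $Z$, no stationary point has a gap.*

Binary and count responses take countably many values, so in part 2 a single null set serves for all of them. The conclusion then has probability one whenever $Z$ has a density, whatever the law of $y$ given $Z$.

**Corollary 1** *Suppose that $(Z,y)$ has a density and the loss is in (L1) or (L2), or that $Z$ has a density, $y$ is discrete and the loss is in (L3). Each of the following holds almost surely, for all stationary points at once.*

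1. *For $X=Z$, any groups and any exponents in $(1,\infty]$, the zeros among the penalized variables form a union of groups.*
2. *Let the features be a set of nonconstant monomials closed under taking nonconstant divisors, with or without an intercept. Use (2) with the divisibility order. Suppose that the exponents of the main effects are finite, or that all exponents are infinite, or that all degrees are at most two. Then every nonconstant divisor of a selected monomial is selected.*
3. *For main effects $\beta_l$, a symmetric matrix $\Theta$ of pairwise interactions, and the penalty $\lambda\sum_l\max\{|\beta_l|,\|\Theta_{l\cdot}\|_1\}+\frac\lambda2\|\Theta\|_1$ of Bien et al. (2013) with no ridge term, $\Theta_{ll'}\ne0$ implies $\beta_l\beta_{l'}\neq0$.*

Part 2 includes any common exponent in $(1,\infty]$, and hence the ANOVA experiments of Zhao et al. (2006) at every sample size.

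A parent coefficient that changes sign along a continuous path has to pass through zero. The next result limits such exceptions.

**Corollary 2** *In Theorem 1 under (L2) or (L3), replace $T$ by $\lambda T$. For almost all data, there are only finitely many $\lambda>0$ at which some stationary point has a gap.*

The proof of Theorem 1 runs as follows. If a gap at $j$ persists on an open set of data, then moving $y$ in the direction $X_j$ leaves $r$ unchanged and rescales each group $\beta_{\mathcal G_k}$. Moving the covariates next yields a nonconstant polynomial whose gradient vanishes at every observation with $r_i\ne0$. Euler's identity and a rank count show that there is no such polynomial.

Discrete responses cannot be moved. However, the optimality conditions are algebraic except for the exponentials in the loss. Ax's theorem provides a derivation that respects the algebraic relations and acts on the exponentials as a change in $y$ would.

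## 4 Hierarchical Selection with a Fixed Design

We now let $X$ be any matrix, and take $P=0$. Join two penalized variables when some group contains both. The *components* of a set $S$ of penalized variables are the connected components of the graph induced on $S$.

Call $X$ *admissible* if no penalized column lies in the span of the unpenalized ones. When $\mathcal U=\emptyset$ this only excludes zero columns. A penalized column in that span always receives a zero coefficient, so nothing can force it into the model. The relevant condition on the groups is:

- **(C2)** If $S$ is a set of penalized variables, and $S$ meets every group containing some penalized $j\notin S$, then $S$ is connected.

**Theorem 2** *Let $P=0$ and let the loss be in (L1).*

1. *For every $X$ and $w$, and almost every $y$, the following holds. If a stationary point $\beta$ has a gap at $j$, and $C_1,\dots,C_s$ are the components of its penalized support, then*
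$$X_j\in\operatorname{span}\{X_{\mathcal U},\,X_{C_1}\beta_{C_1},\dots,X_{C_s}\beta_{C_s}\}.\tag{4}$$
2. *If (C2) holds, then for every $w$, every admissible $X$ and almost every $y$, no stationary point has a gap. If (C2) fails, then for every $w$ there are an admissible $X$ and a nonempty open set of $y$ on which the least squares problem has a minimizer with a gap.*
3. *For any groups, every admissible $X$ and almost every $(w,y)$, no stationary point has a gap.*

Part 1 contains the theorem of Jenatton et al. (2011), whose hypotheses put $X_j$ outside the span of all selected columns. In (4), each component contributes a single vector, however many variables it contains.

Condition (C2) holds if any two penalized variables share a group, a condition that Jenatton et al. use for uniqueness. In particular it holds for (2) when one node is an ancestor of all others. Wavelet trees with finite exponents are therefore respected on every admissible design, including designs with repeated columns. For a forest with at least one edge, (C2) holds exactly when there is a single tree. Indeed, if there are several trees, take $S$ to consist of a child of $j$ and a node of another tree.

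Random weights also help when nothing in the data is continuous, as with categorical factors and a binary response.

**Theorem 3** *Let $T$ be the penalty (2) on $\{1,\dots,p\}$, with finite exponents. Let $\Lambda:\mathbb R^p\to\mathbb R$ be real analytic with $\partial_j\Lambda(0)\neq0$ for all $j$. For almost every $w$, no stationary point of $\Lambda+T$ has a gap.*

For logistic regression with both labels present and the intercept profiled out, the assumption says that each column has nonzero sample covariance with $y$.

## 5 Discussion

The derivative condition of Zhao et al. does not by itself give hierarchical estimates. It does so almost surely, with no sparsity assumption, in each of the settings above: continuous covariates, groups satisfying (C2), or random weights.

Some cases remain open. For discrete responses, Theorem 1 does not cover the hinge loss, the probit loss or irrational exponents. It concerns monomials in the raw covariates, so designs standardized with sample moments are covered only by Theorems 2 and 3. Those two theorems assume finite exponents. Finally, we do not know whether (C1) can be dropped.

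## A Appendix: Differentiating the Optimality Conditions

Since $T$ is a seminorm, (3) gives $\langle u,\beta\rangle=T(\beta)$ and $u_{\mathcal U}=0$. If $T(\beta)=0$, then $T(\beta+te_j)=|t|T(e_j)$, so $\beta$ has no gap. At a stationary point with a gap at $j$ we therefore have
$$u_j=0,\qquad\langle r,X\beta\rangle=T(\beta)>0,\qquad r\ne0.\tag{5}$$
Setting a coordinate to zero increases no term of (1). By the subgradient inequality,
$$u_a\beta_a\ge T(\beta)-T(\beta-\beta_ae_a)>0\quad\text{if }\beta_a\neq0\text{ and }a\in\textstyle\bigcup_k\mathcal G_k.\tag{6}$$

**Cones.** Write $P$ as a maximum of finitely many linear forms. The signs of their pairwise differences and of the coordinates partition $\mathbb R^p$ into finitely many relatively open convex cones. Let $V$ be the span of the cone containing $\beta$. Vectors in $V$ vanish outside the support of $\beta$, and $P$ equals a linear form $\pi$ on the cone.

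Let $g$ and $H$ be the gradient and Hessian of $\sum_kw_kN_k$ in the nonzero coordinates of $\beta$, padded with zeros. They are analytic on the cone. Restricting (3) to $V$ gives
$$\langle r,Xb\rangle=\langle g,b\rangle+\pi(b)\qquad(b\in V).\tag{7}$$
If $N_k(\beta)>0$, put $\kappa_a=\omega_{ka}|\beta_a|^{\gamma_k}/N_k^{\gamma_k}$ for the nonzero coordinates in $\mathcal G_k$. These numbers sum to one, and for $v\in V$,
$$\langle v,\nabla^2N_k\,v\rangle=(\gamma_k-1)N_k\Big[\sum_a\kappa_a\Big(\frac{v_a}{\beta_a}\Big)^2-\Big(\sum_a\kappa_a\frac{v_a}{\beta_a}\Big)^2\Big].$$
The bracket is a variance. Thus $H$ is positive semidefinite, and for $v\in V$,
$$\langle v,Hv\rangle=0\quad\Longrightarrow\quad Hv=0\ \text{ and }\ v_{\mathcal G_k}\in\mathbb R\beta_{\mathcal G_k}\text{ for all }k.\tag{8}$$

**Definable sets.** "Definable" refers to the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. It includes all sets described by first-order formulas in polynomials, $\exp$ and real powers. We use these facts (van den Dries and Miller, 1994; van den Dries, 1998):

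- A definable set is a finite union of analytic submanifolds. It is either Lebesgue null or contains an open ball. A null definable subset of $\mathbb R$ is finite.
- Definable bijections preserve dimension.
- A definable family of nonempty sets has a definable selection.
- A definable map on a nonempty open set is analytic on some open ball.

**Derivations.** We use the following result (Ax, 1971, Theorem 3).

*Let $F$ be a field of characteristic zero, and let $\Delta$ be a set of derivations of $F$ with common field of constants $C$. Let $f_1,\dots,f_s\in F$ be $\mathbb Q$-linearly independent modulo $C$. Let $\zeta_1,\dots,\zeta_s\in F^\times$ satisfy $Df_i=D\zeta_i/\zeta_i$ for all $D\in\Delta$. Then*
$$\operatorname{trdeg}_CC(f_1,\dots,f_s,\zeta_1,\dots,\zeta_s)\ge s+\operatorname{rank}(Df_i)_{D\in\Delta,\,i\le s}.$$

**Lemma 2** *Let $F$ be the fraction field of the real analytic functions on an open ball with coordinates $\theta_1,\dots,\theta_m$. Let $f_1,\dots,f_s$ be analytic and $\mathbb Q$-linearly independent modulo constants. For every $c\in F^s$ there is an $\mathbb R$-linear derivation $D$ of $F$ with*
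$$D\theta_h=0\quad(h\le m),\qquad Df_i-D(e^{f_i})/e^{f_i}=c_i\quad(i\le s).$$

**Proof of Lemma 2:** Put $\zeta_i=e^{f_i}$, and let $F_0=\mathbb R(f,\zeta)$ have transcendence degree $\tau$ over $\mathbb R$. The $\mathbb R$-linear derivations $F_0\to F$ form an $F$-vector space of dimension $\tau$. Each of them extends to $F$, because the characteristic is zero. On this space define the linear map $\Phi(D)=(Df_i-D\zeta_i/\zeta_i)_{i\le s}$.

Let $\Delta$ consist of all $\mathbb R$-linear derivations of $F$ whose restrictions lie in $\ker\Phi$. It contains the partial derivatives $\partial_h$, so its field of constants is $\mathbb R$. An element of $\ker\Phi$ is determined by its values on the $f_i$. The rank in Ax's theorem is therefore $\dim\ker\Phi$, and $\tau\ge s+\dim\ker\Phi$.

Hence $\Phi$ is onto. Extend a preimage of $c$ to a derivation $D_0$ of $F$, and take $D=D_0-\sum_h(D_0\theta_h)\partial_h$. □

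**Witnesses.** Let $X$ and $w>0$ depend polynomially on a parameter $\theta$ in an open semialgebraic subset of $\mathbb R^m$. We allow $m=0$. A *witness* for $(\theta,\beta,r,j)$ is a vector $v\in V$ such that, for some reals $t_k$,
$$v_{\mathcal G_k}=t_k\beta_{\mathcal G_k}\qquad(k\le K),\tag{9}$$
$$\big\langle r,(\partial_hX)(v-e_j)\big\rangle=\sum_k(\partial_hw_k)\,t_kN_k(\beta)\qquad(h\le m).\tag{10}$$
The witness is *exact* if also $Xv=X_j$.

**Proposition 1** *For almost every $(\theta,y)$ under (L1) or (L2), and for almost every $\theta$ under (L3), every solution $(\beta,r)$ of (3) with a gap at $j$ has a witness. Under (L1) it has an exact witness.*

**Proof of Proposition 1:**

*Step 1: reduction to an analytic family.* Consider (L2) or (L3). Let $E$ be the set of $(\theta,y)$, or of $\theta$ under (L3), for which some solution of (3) has a gap without a witness. For $\rho=\frac12\|\cdot\|_2^2$, define $E$ with "exact witness" instead.

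The set $E$ is definable. Suppose it is not null. Then on some open ball we can select offending triples $(\beta,r,j)$ so that $\beta$ and $r$ are analytic, while $j$ and the cone containing $\beta$ are constant. Applying a directional derivative $D$ to (7) and to $u_j=0$ gives
$$\langle Dr,Xb\rangle+\langle r,(DX)b\rangle=\langle HD\beta,b\rangle+\sum_k(Dw_k)\langle\nabla N_k,b\rangle\qquad(b\in V),\tag{11}$$
$$\langle Dr,X_j\rangle+\langle r,DX_j\rangle=0.\tag{12}$$
Here $\nabla N_k$ is taken in the nonzero coordinates, and is zero when $\beta_{\mathcal G_k}=0$.

It suffices to find, at one point of the ball, a vector $v\in V$ with
$$\langle v,Hv\rangle=0,\qquad\langle\partial_hr,\,Xv-X_j\rangle=0\quad(h\le m).\tag{13}$$
Indeed, (8) then gives (9) and $Hv=0$, and homogeneity gives $\langle\nabla N_k,v\rangle=t_kN_k$. Subtracting (12) from (11), with $D=\partial_h$ and $b=v$, gives (10). So $v$ is a witness, contrary to the selection. For the squared error loss we must also check exactness.

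*Step 2: class (L2).* Put $e=y-X\beta$, and shrink the ball so that $\rho(e)$ is analytic. For any point $x_0$ of the ball, $r(x_0)\in\partial\rho(e(x_0))$, so $x_0$ minimizes $\rho(e(x))-\langle r(x_0),e(x)\rangle$. Hence $D\rho(e)=\langle r,De\rangle$ for every directional derivative. Equality of mixed partials gives
$$\langle D_1r,D_2e\rangle=\langle D_2r,D_1e\rangle.\tag{14}$$

Fix a point of the ball, and let $D_\xi$ differentiate in the direction $\xi$ of $y$. Since $\xi'=D_{\xi'}e+XD_{\xi'}\beta$, equation (11) gives
$$\langle D_\xi r,\xi'\rangle=\langle D_\xi r,D_{\xi'}e\rangle+\langle HD_\xi\beta,D_{\xi'}\beta\rangle.$$
By (14) this is symmetric in $\xi$ and $\xi'$. By (12) it vanishes for $\xi'=X_j$. Therefore $D_{X_j}r=0$.

Put $v=D_{X_j}\beta\in V$. Then (11) gives $\langle Hv,v\rangle=0$. Also $D_{X_j}e=X_j-Xv$, so (14) with $D_1=\partial_h$ and $D_2=D_{X_j}$ gives the rest of (13). For the squared error loss $r=e$, so $X_j-Xv=D_{X_j}r=0$ and the witness is exact.

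*Step 3: class (L3).* Put $\eta=X\beta$ and $\zeta_i=e^{\eta_i}$. Among the $\eta_i$ choose a maximal family $f=(f_1,\dots,f_s)$ that is $\mathbb Q$-linearly independent modulo constants. Then $\eta=\eta^0+Af$, where $\eta^0$ is constant and $A\in\mathbb Q^{n\times s}$ has rank $s$. If $s=0$, then $r$ is constant and $v=0$ satisfies (13).

Otherwise let $W=\operatorname{diag}(-\zeta_iR_i'(\zeta_i))$, which is positive definite, and set
$$c=(A^\top WA)^{-1}A^\top WX_j,\qquad\xi=Ac,\qquad\text{so that}\quad A^\top W(\xi-X_j)=0.\tag{15}$$
Take $D$ from Lemma 2 for this $c$. As $X$ and $w$ are polynomials in $\theta$, we have $DX=0$ and $Dw=0$.

If $\phi$ is positive and analytic and $q$ is rational, then $D\phi^q=q\phi^{q-1}D\phi$. This follows by applying $D$ to $(\phi^q)^N=\phi^{qN}$, where $N$ is a denominator of $q$. The entries of $g$ are built from $\beta$, $w$ and real constants by arithmetic operations and rational powers of positive functions. Consequently $Dg=HD\beta$, and (11) and (12) hold in $F$ for this $D$. By linearity, (11) holds for all $b$ in the $F$-span of $V$. This span contains $v:=D\beta$, because $V$ is defined by linear equations with real coefficients.

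Each $\zeta_i$ is a constant times a product of rational powers of the $e^{f_l}$. So $D\eta-D\zeta/\zeta=Ac$, with division taken coordinatewise. Since $R_i$ is rational and $D\eta=Xv$,
$$Dr=-W\,(D\zeta/\zeta)=W(\xi-Xv)=WA(c-Df).\tag{16}$$
By (15), (16) and (12), $\langle Dr,\xi\rangle=\langle Dr,X_j\rangle=0$. By (11), $\langle Dr,Xv\rangle=\langle Hv,v\rangle$. Substituting $\xi=W^{-1}Dr+Xv$ gives
$$0=\langle Dr,W^{-1}Dr\rangle+\langle Hv,v\rangle.$$

Evaluate at a point where the denominators of these finitely many elements of $F$ are nonzero. There $v$ is a real vector in $V$, and both terms are nonnegative. Hence $\langle Hv,v\rangle=0$, $Dr=0$ and $Xv=\xi$ at that point. The ordinary derivatives satisfy $\partial_hr=-WA\,\partial_hf$, so (15) gives the rest of (13).

*Step 4: class (L1).* Let $B$ be the set of $(\theta,\eta,r)$ for which some $\beta$ satisfies $\eta=X\beta$ and $X^\top r\in\partial T(\beta)$, and has a gap without an exact witness. This set is definable and does not depend on the loss.

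For two points of $B$ with the same $\theta$, monotonicity of $\partial T$ gives $\langle\eta-\eta',r-r'\rangle\ge0$. As in Minty (1962), the map $(\theta,\eta,r)\mapsto(\theta,\eta+r)$ is therefore injective on $B$. Its image is the set $E$ for the squared error loss, which is null by Step 2. Thus $\dim B<m+n$.

Under (L1), the map $(y,\eta)\mapsto(\eta,-\nabla_\eta L)$ is injective and $C^1$, with invertible derivative. So $y=\Psi(\eta,r)$ for a $C^1$ map $\Psi$ on its open image. The exceptional $(\theta,y)$ are images of points of $B$ under $(\theta,\eta,r)\mapsto(\theta,\Psi(\eta,r))$. A $C^1$ image in $\mathbb R^{m+n}$ of finitely many manifolds of smaller dimension is null. □

## B Appendix: Proofs

**Proof of Lemma 1:** Each group norm is an even convex function of $\beta_j$. For a group containing $j$, its right derivative at $\beta_j=0$ is zero if the group has a nonzero coefficient, and positive otherwise. Summing over the groups proves the first claim. So there is no gap exactly when each penalized zero lies in a group that vanishes entirely. □

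**Proof of Theorem 1:** Identify $b\in\mathbb R^p$ with the polynomial $\sum_ab_az^{\alpha(a)}$, and put $\mathcal G=\bigcup_k\mathcal G_k$. In this proof $\partial_l$ means $\partial/\partial z_l$.

*The exceptional set.* For each cone, and each $j$ outside its support, define
$$V_1=\{b\in V:b_{\mathcal G}=0\}\oplus\mathbb Re_j.$$
Let $V_0\subset V_1$ be the kernel of the linear form $b+te_j\mapsto\pi(b)$. The spaces $V_0$ and $\partial_lV_1$ form a finite list of spaces of polynomials that does not depend on the data.

For a space $\mathcal P$ in this list and $I\subset\{1,\dots,n\}$, evaluation at $(z_i)_{i\in I}$ has rank $\min(\dim\mathcal P,|I|)$ for almost every $Z$. Indeed, this rank is attained at some points, so a minor of that order is a nonzero polynomial in $Z$. Discard these null sets, and also the null set of Proposition 1 with $\theta=Z$ and $w$ constant.

Suppose that for the remaining data a stationary point has a gap at $j$. Let $v$ be a witness, and let $q$ be the polynomial $v-e_j$. Since $v_j=0$, the nonconstant monomial $z^{\alpha(j)}$ has coefficient $-1$ in $q$. Equation (10) for the parameter $Z_{il}$ reads
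$$r_i\,\partial_lq(z_i)=0\qquad\text{for all }i,l.\tag{17}$$

*The witness vanishes on $\mathcal G$.* Let $l$ be covered, with $\mathcal M_l\subset\mathcal G_k$. Multiply (17) by $Z_{il}$ and sum over $i$. Euler's identity $z_l\partial_lz^\alpha=\alpha_lz^\alpha$, together with $u_j=0$ and (9), gives
$$0=\sum_{a\in\mathcal M_l}\alpha_l(a)\,u_av_a=t_k\sum_{a\in\mathcal M_l}\alpha_l(a)\,u_a\beta_a.$$
By (6), either $t_k=0$ or $\beta_{\mathcal M_l}=0$. In both cases $v_{\mathcal M_l}=0$. Condition (C1) now gives $v_{\mathcal G}=0$, so $q\in V_1$.

*The rank count.* Let $I=\{i:r_i\ne0\}$, which is nonempty by (5). Since $g$ is supported in $\mathcal G$ and $u_j=0$, equation (7) gives $\sum_{i\in I}r_ib(z_i)=0$ for every $b\in V_0$. Evaluation of $V_0$ on $I$ is therefore not onto. It follows that $\dim V_0<|I|$, and hence $\dim V_1\le|I|$.

For each $l$ we then have $\dim\partial_lV_1\le|I|$, so evaluation on $I$ is injective on $\partial_lV_1$. By (17), $\partial_lq$ is the zero polynomial for every $l$. This is impossible, as $q$ is not constant. □

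**Proof of Corollary 1:** Put the single-variable groups and the groups with infinite exponent into $P$.

In part 1, $\mathcal M_l=\{l\}$, so (C1) holds.

In part 2, the group of main effect $l$ is $\mathcal M_l$. In the first case every covariate is covered. In the second, $K=0$. In the third, each remaining $\mathcal G_k$ is one of the $\mathcal M_l$. So (C1) holds in all three cases, and parts 1 and 2 follow from Theorem 1 and Lemma 1.

In part 3, $K=0$. If $\beta_l=0$ and $\Theta_{l\cdot}\ne0$, the penalty is locally constant in $\beta_l$, so there is a gap at $l$. Theorem 1 excludes this. □

**Proof of Corollary 2:** The set of pairs (data, $\lambda$) at which a gap occurs is definable. Its section at each $\lambda$ is null by Theorem 1. By Fubini's theorem, its section at almost every data set is a null definable subset of $\mathbb R$, and is therefore finite. □

**Proof of Theorem 2:**

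1. Apply Proposition 1 with $m=0$ to obtain an exact witness $v$. It vanishes outside the support of $\beta$. By (9), the ratio $v_a/\beta_a$ is constant on each component. So $X_j=Xv$ gives (4).

2. Assume (C2), and suppose there is a gap at $j$, with $y$ outside the null set of part 1. By Lemma 1 the penalized support of $\beta$ is connected. So (4) gives $X_j=X_{\mathcal U}c+tX\beta$ for some $c$ and $t$. Taking the inner product with $r$ and using (5), we get $0=tT(\beta)$. Hence $t=0$, which contradicts admissibility.

   Conversely, let $S$ and $j$ violate (C2), and let $S$ have components $C_1,\dots,C_s$ with $s\ge2$. Consider $\beta=\sum_ic_i\mathbf 1_{C_i}$ with all $c_i>0$. Each group meets at most one component. By homogeneity, the numbers $g_a=\partial_aT(\beta)>0$, $a\in S$, do not depend on $c$. Setting the coordinates outside $S$ to zero does not increase $T$, so $(g_S,0)\in\partial T(\beta)$.

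   Take $n=s$. Put $X_a=g_ae_i$ for $a\in C_i$, put $X_a=e_1-e_2$ for all other penalized $a$, and put $X_{\mathcal U}=0$. This design is admissible, and $r=(1,\dots,1)$ satisfies $X^\top r=(g_S,0)$. So $\beta$ minimizes $\frac12\|y-Xb\|_2^2+T(b)$ for $y=r+X\beta$. These responses fill $(1,\infty)^s$, and $\beta$ has a gap at $j$ by Lemma 1.

3. Apply Proposition 1 with $\theta=w$ and $X$ constant. For an exact witness $v$, equation (10) gives $t_kN_k(\beta)=0$ for all $k$. By (9), $v$ vanishes on every group. So $X_j=Xv$ lies in the span of $X_{\mathcal U}$, which contradicts admissibility. □

**Proof of Theorem 3:** Fix a nonempty support $S$, a sign pattern on $S$, and $j\notin S$. A stationary point with this pattern satisfies
$$-\partial_a\Lambda(\beta)=\sum_mw_m\,\partial_aN_m(\beta)\qquad(a\in S).$$
In a topological order of the graph, the matrix $(\partial_aN_m)_{a,m\in S}$ is triangular with nonzero diagonal. These equations therefore express $w$ as an analytic function of $(\beta_S,w_{S^c})$, which ranges over an open subset of $\mathbb R^p$.

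A gap at $j$ also requires $\partial_j\Lambda(\beta_S,0)=0$. This function of $\beta_S$ is analytic on $\mathbb R^S$ and nonzero at the origin, so its zero set is null. The corresponding weights lie in an analytic image of a null subset of $\mathbb R^p$, which is null. There are finitely many choices of $S$, signs and $j$, and $\beta=0$ has no gap. □
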